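\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[vlined,ruled,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\tb}{\mathbf{t}}
\newcommand{\cb}{\mathbf{c}}
\newcommand{\bbf}{\mathbf{b}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title{The Number of Candidate Prices in Budget-Constrained\\ Product-Mix Auctions with Partly Fixed Supply}
\author{Claude}
\date{Autonomous unpublished manuscript}

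\begin{document}
\maketitle

\begin{abstract}
We study budget-constrained Product-Mix auctions with $m$ bids and $n$ goods, of which $k$ are produced at a convex cost while the others are in fixed supply. For fixed $n$, we prove that the shortest list of prices containing a revenue maximizer for every cost function has worst-case length $\Theta(m^{\lceil kn/(k+1)\rceil})$, and we give an algorithm that computes a list of this length. The lower bound holds already for linear costs and bids on at most two goods.
\end{abstract}

\section{Introduction}
The arctic Product-Mix auction lets bidders with budgets bid on several substitute goods. It was designed by \citet{klemperer} for the government of Iceland. \citet{fichtl} proved that an algorithm of Klemperer and DotEcon finds revenue maximizing prices for it. The algorithm writes down a list of candidate prices without looking at the seller's costs, and then evaluates each candidate. One list therefore serves all cost functions that the seller may want to try. In this paper we determine how much shorter the list can be made if the supply of some of the goods is settled in advance.

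There are $n$ divisible goods and a collection $\mathcal B$ of $m$ bids. A bid consists of per-unit values $\bbf\in\R^n_{\ge0}$ and a budget $\beta(\bbf)>0$. We allow several bids with the same values, since they can be merged. Every good has a positive value in some bid. Unspent money is represented by a dummy good $0$ with $b_0=p_0=1$. At prices $\p\in\R^n_{>0}$, bid $\bbf$ \emph{demands} the goods in
\[
G^{\bbf}(\p)=\{i\in\{0,\dots,n\}\,:\, b_i/p_i\ge b_j/p_j \text{ for all } j\in\{0,\dots,n\}\}.
\]
We describe an envy-free allocation by its \emph{spending} $\y$: each bid splits its whole budget into amounts $y^{\bbf}_0,\dots,y^{\bbf}_n\ge0$, where $y^{\bbf}_i>0$ only if $i\in G^{\bbf}(\p)$. We write $y_i=\sum_{\bbf}y_i^{\bbf}$, so that $y_i/p_i$ units of good $i\ge1$ are sold.

The goods $k+1,\dots,n$ are \emph{stocked}: the seller has $s_j>0$ units of good $j$, which cost nothing and need not all be sold. An outcome $(\p,\y)$ is \emph{feasible} if $y_j\le p_js_j$ for all $j>k$. The goods $1,\dots,k$ are \emph{produced}, according to a \emph{cost function} $\varphi:\R^k_{\ge0}\to\R\cup\{+\infty\}$ which is convex, lower semi-continuous and non-decreasing with $\varphi(\mathbf 0)=0$. The seller maximizes revenue, understood as payments net of costs:
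\begin{equation}\label{eq:problem}
\max\ \Big\{\sum_{i=1}^n y_i-\varphi\Big(\frac{y_1}{p_1},\dots,\frac{y_k}{p_k}\Big)\,:\,(\p,\y)\text{ feasible}\Big\}.
\end{equation}
For fixed $\p$ this is a convex program. A \emph{candidate list} is a finite set of price vectors which, for every cost function $\varphi$, contains an optimal price vector of Problem (\ref{eq:problem}). It may depend in any way on the values, the budgets and the supplies.

\section{Contribution}
The two extreme values of $k$ have been studied before. The case $k=n$ is the model of \citet{fichtl}, whose list has at most $n!\,m^n$ elements. For $k=0$, \citet{fgl} show that the unique competitive equilibrium prices maximize revenue, so one candidate suffices. For $0<k<n$ we know of no earlier bound of smaller order than $m^n$. The recent polynomial-time algorithms of \citet{glv} and \citet{bkl} for auctions with costs compute competitive equilibria, which in general do not solve Problem (\ref{eq:problem}).

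Our main contribution is that for fixed $n$ and all $0\le k\le n$, the worst-case length of a shortest candidate list is $\Theta(m^{E(n,k)})$, where
\[
E(n,k)=n-\Big\lfloor\frac{n}{k+1}\Big\rfloor=\Big\lceil\frac{kn}{k+1}\Big\rceil .
\]
Thus fixing the supply of one good saves a factor $m$, and fixing the supply of half of the goods saves nothing further. A single produced good with constant marginal cost already raises the length from $1$ to $\Theta(m^{\lceil n/2\rceil})$. For $n=3$, the exponents for $k=0,1,2,3$ are $0,2,2,3$.

Theorem \ref{thm:upper} gives the upper bound together with an algorithm. Its first step combines the price increases used by \citet{fichtl} with the minimal feasible prices of \citet{fgl}. Theorem \ref{thm:lower} gives the lower bound. It rests on a recursive family of flow networks. The idea of traversing a network repeatedly by wrapping it in a new source and sink goes back to \citet{zadeh}; see also \citet{ds}. We need a version with $k$ sources in which each of the resulting price vectors is optimal for some linear cost.

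\section{The Algorithm}
We write $O_n(\cdot)$ if the hidden constant depends only on $n$.

\begin{theorem}\label{thm:upper}
Every auction with $m$ bids, $k$ produced goods and $n-k$ stocked goods has a candidate list of length $O_n(m^{E(n,k)})$. If all values, budgets and supplies are fractions with numerator and denominator at most $2^L$, where $L\ge1$ is an integer, such a list can be computed in time $O_n(m^{E(n,k)+c}L^{k+c})$ for an absolute constant $c$.
\end{theorem}

We say that $\p$ \emph{clears} a set $J$ of stocked goods if some spending at $\p$ has $y_j=p_js_j$ for all $j\in J$. Fix a number $M$ larger than all values, with $M=2^{L+1}$ in the rational case. The \emph{indifference graph} $\Gamma(\p)$ has vertices $0,\dots,n$. It contains the edge $\{i,j\}$ if some bid demands both $i$ and $j$, and the edge $\{0,i\}$ if $p_i=M$.

\begin{definition}
A price vector $\p$ is \emph{anchored} if it clears the set of all stocked goods, and all produced goods lie in the component of $0$ in $\Gamma(\p)$.
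\end{definition}

\begin{proposition}\label{prop:anchored}
For every feasible outcome there is a feasible outcome with anchored prices whose revenue is at least as large under every cost function.
\end{proposition}

We defer the proof to Appendix \ref{app:anchored}. To count anchored prices, we use the following maximum principle, a form of the usual comparative statics for substitutes.

\begin{lemma}\label{lem:max}
If $\p$ and $\p'$ both clear $J$, then $\max_{0\le i\le n}p'_i/p_i$ is attained at some $i\notin J$.
\end{lemma}
\begin{proof}
Let $\rho$ be the maximum and $S$ the set of goods attaining it. Suppose that $S\subseteq J$. Then $0\notin S$, so $\rho>1$. If $\bbf$ demands some $i\in S$ at $\p'$, then $b_i>0$, and for all $j\notin S$ we have
\[
\frac{b_i}{p_i}=\rho\,\frac{b_i}{p_i'}>\frac{p'_j}{p_j}\,\frac{b_i}{p'_i}\ge\frac{b_j}{p_j}.
\]
Hence $\bbf$ spends its whole budget on $S$ at $\p$. It follows that $\sum_{j\in S}p_j's_j\le\sum_{j\in S}p_js_j$, which contradicts $\rho>1$.
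\end{proof}

Any choice of prices outside $J$ has a \emph{completion} that clears $J$. To obtain it, divide the values of each bid by $\max_{i\notin J}b_i/p_i$, and take the competitive equilibrium of the auction that sells only the goods in $J$. We use here that an auction with only stocked goods has positive prices at which all goods are sold out \citep{fgl}, and that for rational data these prices can be computed exactly in polynomial time \citep{gtv}. By Lemma \ref{lem:max}, the completion is unique and is non-decreasing in the given prices.

If $\{i,j\}$ is an edge of $\Gamma(\p)$, then $p_j/p_i$ lies in a set $R_{ij}$ of at most $m+1$ numbers: the quotients $b_j/b_i$ with $b_i,b_j>0$, together with $M$ if $i=0$ and $1/M$ if $j=0$. The algorithm guesses such ratios and records them in a pattern.

\begin{definition}
A \emph{pattern} consists of disjoint \emph{blocks} $C_0,\dots,C_h\subseteq\{0,\dots,n\}$, a spanning tree on each block, and a prescribed ratio $p_j/p_i\in R_{ij}$ for each tree edge $\{i,j\}$. We require that $0\in C_0$, that the blocks cover $\{0,\dots,k\}$, and that each block meets $\{0,\dots,k\}$. A price vector \emph{fits} the pattern if it has the prescribed ratios. We denote by $J$ the set of goods in no block, and call $D=h+|J|$ the \emph{dimension}.
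\end{definition}

Guessing one ratio costs a factor of order $m$. The saving comes from the next lemma: if we guess one edge out of every block, then $h+1$ ratios only cost a factor of order $m^h$.

\begin{lemma}\label{lem:tuples}
Fix a pattern with $h\ge1$ and goods $u_i\in C_i$, $a_i\in J$ for $i=0,\dots,h$. There is a set $T\subseteq\prod_{i=0}^hR_{u_ia_i}$ with $|T|\le(h+1)(m+1)^h$ which contains $(p_{a_i}/p_{u_i})_{i=0}^h$ for every anchored $\p$ that fits the pattern and has all edges $\{u_i,a_i\}$ in $\Gamma(\p)$. In the rational case, $T$ can be found by computing $O_n(m^hL^h)$ completions of prices with $O_n(L)$ bits.
\end{lemma}
\begin{proof}
The prices that fit the pattern and clear $J$ are determined by $\tb=(p_{u_1},\dots,p_{u_h})\in\R^h_{>0}$. Denote them by $\p(\tb)$, and let $\rho_i(\tb)=p_{a_i}(\tb)/p_{u_i}(\tb)$. We claim that
\begin{equation}\label{eq:key}
\rho_0(\tb')>\rho_0(\tb)\quad\Longrightarrow\quad t_i'>t_i\ \text{ and }\ \rho_i(\tb')\le\rho_i(\tb)\ \text{ for some } i\ge1.
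\end{equation}
Indeed, the quotient $p_j(\tb')/p_j(\tb)$ is constant on each block, equals $1$ on $C_0$, and exceeds $1$ at $a_0$. By Lemma \ref{lem:max} it attains its maximum on a block $C_i$ with $i\ge1$, and this $i$ has both properties.

Call a set of tuples \emph{thin} if none of them is strictly larger than another in all coordinates. By (\ref{eq:key}), the tuples that $T$ has to contain form a thin set. If we number each $R_{u_ia_i}$ increasingly, a thin set contains at most one point on each line of direction $(1,\dots,1)$ in $\{1,\dots,m+1\}^{h+1}$. Every such line has a point with some coordinate equal to $1$, so there are at most $(h+1)(m+1)^h$ lines. This proves the first statement.

In the rational case let $U=2^{4nL}$ and $\theta=1+U^{-2}$. The elements of $R_{ij}$ have numerator and denominator at most $2^{2L}$, so two of them differ by a factor of at least $1+1/U\ge\theta^3$. If $\p$ is anchored and fits the pattern, then each $p_{u_i}$ is a product of at most $2n$ such ratios, and hence lies in $[1/U,U]$. Let $Q$ be the set of multiples of $U^{-3}$ in this interval.

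Given a target $\cb\in\R^h_{>0}$, consider the map $Q^h\to Q^h$ whose $i$-th coordinate is the largest element of $Q$ not exceeding $p_{a_i}(\tb)/c_i$, or $1/U$ if there is none. This map is non-decreasing. Every non-decreasing self-map of $Q^h$ has a fixed point, and nested binary search finds one with $O_n(\log^h|Q|)=O_n(L^h)$ evaluations \citep{dqy}. At a fixed point $\tb$ we have
\begin{equation}\label{eq:fixed}
t_i>1/U\ \Longrightarrow\ \rho_i(\tb)\ge c_i,\qquad\qquad t_i<U\ \Longrightarrow\ \rho_i(\tb)<\theta c_i .
\end{equation}
For each $\cb\in\prod_{i=1}^hR_{u_ia_i}$ we compute fixed points $\tb^+(\cb)$ and $\tb^-(\cb)$ for the targets $\theta\cb$ and $\cb/\theta$. We put $(c_0,\cb)$ into $T$ if $c_0\in R_{u_0a_0}$ and
\[
\rho_0(\tb^+(\cb))\le c_0\le\rho_0(\tb^-(\cb)).
\]
Suppose that $(c_0,\cb)$ is the tuple of an anchored price vector $\p(\tb)$. If the first inequality failed, (\ref{eq:key}) would give an $i$ with $t_i^+>t_i\ge1/U$ and $\rho_i(\tb^+)\le c_i$. If the second failed, it would give an $i$ with $t_i^-<t_i\le U$ and $\rho_i(\tb^-)\ge c_i$. Both contradict (\ref{eq:fixed}), so $(c_0,\cb)\in T$.

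Finally, $T$ is thin. Otherwise let $(c_0',\cb')\in T$ exceed $(c_0,\cb)\in T$ in all coordinates. Then $\rho_0(\tb^-(\cb'))>\rho_0(\tb^+(\cb))$, so (\ref{eq:key}) and (\ref{eq:fixed}) give an $i\ge 1$ with
\[
c_i'/\theta\le\rho_i(\tb^-(\cb'))\le\rho_i(\tb^+(\cb))<\theta^2c_i .
\]
This contradicts $c_i'\ge\theta^3c_i$.
\end{proof}

\begin{algorithm}[t]
\caption{extend\_pattern}\label{alg:extend}
\KwIn{A pattern with blocks $C_0,\dots,C_h$ and uncovered goods $J$}
\If{$h=0$}{output the completion of the prices prescribed on $C_0$, and \textbf{return}\;}
\For{all goods $i,j$ in different blocks and all ratios in $R_{ij}$}{
add the edge $\{i,j\}$ with this ratio to a copy of the pattern, and recurse\;}
\For{all choices of $u_i\in C_i$ and $a_i\in J$, $i=0,\dots,h$}{
\For{all tuples in the set $T$ of Lemma \ref{lem:tuples}}{
add the edges $\{u_i,a_i\}$ with these ratios to a copy of the pattern, and recurse\;}}
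\end{algorithm}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
We run Algorithm \ref{alg:extend} on the pattern with blocks $\{0\},\dots,\{k\}$, for which $(D,h)=(n,k)$. The first loop joins two blocks and leads to the parameters $(D-1,h-1)$. In the second loop, every block receives exactly one edge into $J$, so no cycle is created. If there are $h'+1$ different goods among the $a_i$, the new parameters are $(D-h-1,h')$, where $h'\le h$.

Let $\p$ be anchored and fit a pattern with $h\ge1$. Since the goods $0,\dots,k$ lie in one component of $\Gamma(\p)$, every block has an edge of $\Gamma(\p)$ leaving it. Either one of these edges joins two blocks, or all of them end in $J$. In both cases $\p$ fits the pattern of some recursive call. If $h=0$, then $\p$ is the completion. Thus all anchored prices are output, and the output is a candidate list by Proposition \ref{prop:anchored}.

We show by induction on $D$ that a call with parameters $(D,h)$ gives rise to $O_n(m^{E(D,h)})$ calls in total. This is clear for $h=0$. For $h\ge1$, the first loop makes $O_n(m)$ calls, and
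\[
1+E(D-1,h-1)=D-\Big\lfloor\frac{D-1}{h}\Big\rfloor\le E(D,h),
\]
because $D\ge d(h+1)$ with $d\ge1$ implies $D-1\ge dh$. The second loop makes $O_n(m^h)$ calls, and
\[
h+E(D-h-1,h')\le h+E(D-h-1,h)=E(D,h).
\]
This bounds the length of the list. In the rational case, each call itself computes $O_n(m^hL^h)$ completions. Since $h\le E(D,h)$ and $h\le k$, the same induction bounds the total number of completions by $O_n(m^{E(n,k)}L^k)$. Each of them takes time polynomial in its input length $O_n(mL)$.
\end{proof}

\section{The Lower Bound}
We now show that the exponent in Theorem \ref{thm:upper} cannot be reduced for any $n$ and $k$.

\begin{theorem}\label{thm:lower}
Let $1\le k\le n$ and $K\ge1$ be integers. There is an auction with $k$ produced goods, $n-k$ stocked goods and at most $9(n+1)(k+1)K$ bids, each with at most two positive values, and there are $K^{E(n,k)}$ linear cost functions, no two of which have a common optimal price vector. In particular, every candidate list for this auction has at least $K^{E(n,k)}$ elements.
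\end{theorem}

All values in our auction are close to $1$. The money that a stocked good can absorb is then almost constant, and a bid on two goods acts like an arc along which money flows once the difference of the logarithmic prices passes a threshold. We first describe this limit.

\begin{definition}
A \emph{network} has a sink $0$, sources $1,\dots,k$, some inner nodes, and a \emph{cap} $\bar q>0$. Each arc $a$ has a threshold $\tau_a\ge0$ and a capacity $\beta_a>0$, and parallel arcs are allowed. We require the following.
\begin{enumerate}
\item[(N1)] No arc enters a source or leaves the sink.
\item[(N2)] Every source has an arc to the sink with threshold at most $\bar q$.
\item[(N3)] Every inner node $v$ has a \emph{parent} such that the arcs from $v$ to its parent have larger total capacity than all arcs entering $v$. Following parents leads to the sink.
\end{enumerate}
The \emph{size} of the network is $\bar q+\sum_a(\tau_a+\beta_a)$. We write $s_v$ for the total capacity of the arcs leaving $v$.
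\end{definition}

A \emph{state} $(\q,\f)$ consists of node potentials with $q_0=0$ and $q_1,\dots,q_k\le\bar q$, and a flow $0\le f_a\le\beta_a$ which is conserved at inner nodes, such that every arc $a=(u,v)$ satisfies
\[
q_u-q_v>\tau_a\ \Longrightarrow\ f_a=\beta_a,\qquad\qquad q_u-q_v<\tau_a\ \Longrightarrow\ f_a=0 .
\]
Let $I_j$ be the flow leaving source $j$. An arc is \emph{free} if $0<f_a<\beta_a$. We call $\q$ \emph{regular} if it belongs to some state whose free arcs, with directions ignored, connect all nodes. For $\w,\g\in\R^k$ with $w_j>s_j$, the \emph{payoff} of a state is
\[
\Pi_{\w,\g}(\q,\f)=\sum_{j=1}^k\big(w_j(q_j-I_j)+I_j(g_j-q_j)\big)+\sum_{v\text{ inner}}s_vq_v .
\]
By (N3), some arc $a$ from an inner node to its parent is not full, so the potential of the node exceeds that of its parent by at most $\tau_a$. Hence all potentials are at most the size of the network. As they enter the payoff with coefficients that are positive and bounded away from zero, the payoff has a maximizer. The zero state shows that the maximum is non-negative.

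We say that $(\w,\g)$ \emph{selects} $\q^*\in\R^k$ if all maximizers of $\Pi_{\w,\g}$ have $(q_1,\dots,q_k)=\q^*$, and some maximizer has regular potentials.

\begin{proposition}\label{prop:network}
Let $K\ge1$ and $1\le k_1\le\dots\le k_\ell$ be integers. For all $0<\delta\le1/2$ and $W\ge1$ there is a network of size at most $\delta$ with $k_\ell$ sources, $\sum_t(k_t+1)$ nodes and at most $4K\sum_t(k_t+1)^2$ arcs which has the following property. For every $\w\in[1,W]^{k_\ell}$, at least $K^{k_1+\dots+k_\ell}$ different vectors are selected by pairs $(\w,\g)$ with $\|\g\|_\infty\le\delta$.
\end{proposition}

The proof is given in Appendix \ref{app:network}. A layer of $k+1$ nodes contributes a factor $K^k$, which matches Lemma \ref{lem:tuples}.

For $\eps>0$ we turn a network into an auction $A_\eps$. The sink is the dummy good, the sources are the produced goods, and each inner node $v$ is a stocked good with supply $s_v$. There are the following bids, where values that are not mentioned are zero.
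\begin{itemize}
\item An arc $a=(u,0)$ gives a bid with budget $\beta_a$ and $b_u=e^{\eps\tau_a}$.
\item An arc $a=(u,v)$ with $v\ne0$ gives a bid with budget $\beta_a$, $b_u=e^{\eps(1+\tau_a)}$ and $b_v=e^{\eps}$.
\item A source $j$ gives a bid with budget $1-s_j$ and $b_j=e^{\eps\bar q}$.
\end{itemize}

\begin{lemma}\label{lem:transfer}
Consider a network of size at most $\delta=1/(100k)$ in which $(\mathbf 1,\g)$ selects $\q^*$, where $\|\g\|_\infty\le\delta$. Let $\p^\eps$ be any optimal price vector of $A_\eps$ when each produced good $j$ has the constant marginal cost $e^{\eps(g_j-1)}$. Then $\eps^{-1}\ln p_j^\eps\to q_j^*$ for $j=1,\dots,k$ as $\eps\to0$.
\end{lemma}
\begin{proof}
Write prices as $p_v=e^{\eps q_v}$. For an arc $a=(u,v)$, let $f_a$ be the part of the budget of its bid that is not spent on $u$. The bid prefers $v$ to $u$ if $q_u-q_v>\tau_a$, and $u$ to $v$ if $q_u-q_v<\tau_a$. If $v$ is inner and $q_v<1$, it does not demand good $0$, so it spends $f_a$ on $v$. We subtract $\sum_{v\text{ inner}}s_v$ from the revenue and divide by $\eps$, which gives
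\begin{equation}\label{eq:V}
V=\sum_{j=1}^k y_j\,\frac{1-e^{-\eps(q_j+1-g_j)}}{\eps}+\sum_{v\text{ inner}}\frac{y_v-s_v}{\eps}.
\end{equation}
For a state of the network we define
\[
V_0(\q,\f)=\sum_{j=1}^k(1-I_j)(q_j+1-g_j)+\sum_{v\text{ inner}}s_vq_v=\sum_{j=1}^k(1-g_j)+\Pi_{\mathbf 1,\g}(\q,\f).
\]
Its maximum $V^*$ is at least $k-k\delta$.

We first show that the optimal value of $V$ is at least $V^*-o(1)$. Let $(\q,\f)$ be a maximizer with regular potentials. Mixing $\f$ with a flow that witnesses regularity gives states $(\q,\tilde\f)$, with $\tilde\f$ arbitrarily close to $\f$, whose free arcs connect all nodes. Fix such a state. For small $\eps$ we can change $\tilde\f$ by $O(\eps)$ on a spanning tree of free arcs so that the net inflow at each inner node $v$ becomes $s_v(e^{\eps q_v}-1)$. Let the bids of the sources spend their whole budgets. We obtain a feasible outcome with $y_v=p_vs_v$ at inner nodes and $y_j=1-\tilde I_j+O(\eps)$ at sources. Its value tends to $V_0(\q,\tilde\f)$, which proves the claim.

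Now take optimal outcomes along any sequence $\eps\to0$. A good that receives money has $q_v\le2$. So for small $\eps$, the term of an inner node $v$ in (\ref{eq:V}) is at most $3s_v$. The term of a source $j$ is at most $y_j(q_j+1-g_j)$. This is at most $1+2\delta$ if $q_j\le\bar q$, at most $0$ if $q_j<g_j-1$, and at most $4\delta$ if $q_j>\bar q$, because then $y_j\le s_j$. If some $q_j$ were outside $[g_j-1,\bar q]$, we would get $V\le(k-1)(1+2\delta)+7\delta<k-1/2$. Hence eventually $q_j\in[g_j-1,\bar q]$ for all sources.

Since $V$ is bounded below and all its terms are bounded above, all terms are bounded. For an inner node this gives $y_v=s_v+O(\eps)$. Thus $q_v\le2$, and $q_v$ is bounded below because $y_v\le s_ve^{\eps q_v}$. Consider any subsequence along which potentials and flows converge, with limit $(\q,\f)$. We have
\[
y_v\le s_v-\sum_{a\text{ leaves }v}f_a+\sum_{a\text{ enters }v}\beta_a
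\]
in every outcome. By (N3) and $y_v\to s_v$, some arc $a$ from $v$ to its parent is not full in the limit. Its bid eventually demands $v$, so $q_v$ exceeds the potential of the parent by at most $\tau_a$. Therefore all inner potentials are at most $\delta<1$ in the limit, and eventually each $f_a$ is spent on the head of $a$. It follows that $(\q,\f)$ is a state. Using $y_j\le1-I_j$ and $y_v\le s_ve^{\eps q_v}$ in (\ref{eq:V}), we obtain $V^*\le\limsup V\le V_0(\q,\f)$. So $(\q,\f)$ is a maximizer, and $(q_1,\dots,q_k)=\q^*$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Write $n=d(k+1)+r$ with $0\le r\le k$, so that $E(n,k)=dk+r$. We apply Proposition \ref{prop:network} with $\delta=1/(100k)$ and $W=1$ to the sequence of $d$ entries $k$, preceded by an entry $r$ if $r>0$. This yields $K^{E(n,k)}$ different selected vectors, and Lemma \ref{lem:transfer} assigns a linear cost function to each of them. By the lemma, the sets of optimal prices of these finitely many cost functions are pairwise disjoint when $\eps$ is small enough.

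If $r>0$, then $A_\eps$ has $n$ goods. If $r=0$, it has $n-1$ goods. We then add a stocked good and one bid that values only this good, which does not affect the rest of the auction. The number of bids is at most $4K(d+1)(k+1)^2+k+1\le9(n+1)(k+1)K$.
\end{proof}

\begin{remark}
Theorem \ref{thm:lower} concerns exact optima and lists that are chosen before the cost function. It is not a lower bound on the running time of algorithms that use the cost function to guide their search.
\end{remark}

\section{Conclusion}
For a fixed number of goods, we have determined up to a constant factor how many candidate prices the arctic Product-Mix auction needs in the worst case, for every division into produced and stocked goods. The exponent $n$ of the algorithm of Klemperer and DotEcon can be lowered to $\lceil kn/(k+1)\rceil$, and no cost-independent list does better. Two remaining questions are the exact dependence of the constant on $n$, and the length of lists that only have to contain an approximately optimal price.

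\appendix
\section{Proof of Proposition \ref{prop:anchored}}\label{app:anchored}
Let $(\bar\p,\bar\y)$ be feasible. Nobody demands a good $i\ge1$ whose price is at least $M$, so we may assume that $\bar p_i\le M$ for all $i\ge1$. Let $X$ be the set of feasible outcomes with
\[
p_i\le M\quad(1\le i\le n),\qquad p_i\ge\bar p_i\quad(1\le i\le k),\qquad y_i\le\bar y_i\quad(0\le i\le k).
\]
Compared with $(\bar\p,\bar\y)$, an outcome in $X$ collects at least as much money and uses no more of any produced good. It therefore suffices to find an outcome in $X$ with anchored prices.

Prices are bounded away from zero on $X$. Otherwise there would be a convergent sequence along which the set $S$ of goods with prices tending to zero is non-empty. All goods in $S$ are stocked. A bid with a positive value for one of them eventually spends its whole budget on $S$, although $\sum_{j\in S}p_js_j\to0$. This contradicts feasibility. Hence $X$ is compact. We choose $(\p,\y)\in X$ which first maximizes $\sum_{i=1}^kp_i$, subject to this minimizes $\sum_{j>k}p_j$, and subject to both maximizes $\sum_{j>k}y_j$.

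Suppose that a produced good lies in a component $S$ of $\Gamma(\p)$ with $0\notin S$. All prices in $S$ are below $M$, and every set $G^{\bbf}(\p)$ is contained in $S$ or disjoint from it. Multiplying the prices in $S$ by a factor slightly above $1$ therefore changes none of these sets. With the same spending we stay in $X$, which contradicts the first criterion.

Suppose next that some stocked good is not sold out. Write $i\to j$ if some bid has $y_i^{\bbf}>0$ and demands $j$. Let $S$ be the set of goods from which a directed path, possibly of length zero, leads to a stocked good that is not sold out. A small amount of money can be moved along such a path, and this changes the total spending only at its two ends. By the third criterion, $S$ contains none of the goods $0,\dots,k$. By the definition of $S$, a bid that demands a good in $S$ spends only on $S$. We now move small amounts along paths starting at each sold-out good of $S$. These paths stay in $S$, so the last property is preserved, and afterwards no good in $S$ is sold out. If we multiply the prices in $S$ by a factor slightly below $1$, every bid still demands all goods on which it spends, and the outcome remains in $X$. This contradicts the second criterion. Hence $\p$ is anchored. \qed

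\section{Proof of Proposition \ref{prop:network}}\label{app:network}
We use induction on $\ell$ and write $k=k_\ell$. If thresholds, capacities, cap, states, $\w$ and $\g$ are all multiplied by the same positive factor, the payoff is multiplied by its square. So it suffices to find a number $B\ge2K+2$, depending only on $K$ and $k$, such that for every $W\ge B$ there is a network of size at most $B$ which has the stated property for $\w\in[B,W]^k$ and $\|\g\|_\infty\le B$. Scaling by $\delta/B$ then gives the proposition.

Our networks have cap $K+1$, and $s_j=K+1$ at every source. For $\z\in\{1,\dots,K\}^k$ we write
\[
g_j=2z_j+\gamma_j,\qquad q_j=z_j+\xi_j,\qquad I_j=z_j+\eta_j .
\]
Up to the constant $\sum_j(z_j^2+z_j\gamma_j)$, the payoff equals $\tilde\Pi=\sum_j\pi_j(\xi_j,\eta_j)+\sum_{v\text{ inner}}s_vq_v$, where
\begin{equation}\label{eq:pi}
\pi_j(\xi,\eta)=(w_j-z_j)(\xi-\eta)+\eta(\gamma_j-\xi)=-(w_j-z_j-\eta)(\eta-\xi)-\eta^2+\gamma_j\eta .
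\end{equation}
In every state we have $w_j-z_j-\eta_j=w_j-I_j\ge1$. Moreover,
\begin{equation}\label{eq:mono}
\partial\pi_j/\partial\xi\ge1\quad\text{and}\quad\partial\pi_j/\partial\eta\le-1\qquad\text{if }|\xi|,|\eta|,|\gamma_j|\le1/8 .
\end{equation}

\paragraph{The case $\ell=1$.}
Each source gets arcs to the sink with capacity $1$ and thresholds $0,1,\dots,K$. Then $I_j\ge q_j$ in every state. For $\g=2\z$, (\ref{eq:pi}) shows that the maximum is attained exactly when $q_j=I_j=z_j$ for all $j$. These potentials are regular, since the arcs with thresholds $z_j$ may be half full. So all $K^k$ vectors $\z$ are selected.

\paragraph{The construction for $\ell>1$.}
Let $k'=k_{\ell-1}$. We choose positive numbers $\mu$, $\lambda$, $\delta'$ in this order, each sufficiently small in terms of $K$, $k$, $W$ and the previous ones, and set $\sigma=(kK+1)\lambda$. From now on, constants hidden in $O(\cdot)$ depend only on $K$, $k$ and $W$. Let $N'$ be the network that the proposition provides for $k_1,\dots,k_{\ell-1}$, $\delta'$ and $W$, and let $\bar q'\le\delta'$ be its cap. We rename its sink $v_0$ and its sources $v_1,\dots,v_{k'}$. All its nodes become inner nodes. We add a new sink $0$, new sources $1,\dots,k$, and the following \emph{ladders} of parallel arcs, which are indexed by $i$.
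\begin{enumerate}
\item[(A)] From each source $j$ to $0$, arcs with thresholds $i+\sigma$ for $0\le i\le K$. Their capacity is $1-(k'+1)\mu$ if $j\le k'$, and $1$ otherwise.
\item[(B)] From each source $j\le k'$ to each $v_t$, $0\le t\le k'$, arcs of capacity $\mu$ for $0\le i\le K$. Their thresholds are $i$ if $t=j$, and $i+1/2$ otherwise.
\item[(C)] From each $v_t$ to $0$, arcs of capacity $\mu$ for $0\le i\le k'(K+1)$. Their thresholds are $i\lambda$ if $t=0$, and $i\lambda+\bar q'$ otherwise.
\end{enumerate}
These are at most $4K(k+1)^2$ arcs, and the size is bounded in terms of $K$ and $k$. Conditions (N1) and (N2) are clear. Since $\delta'<\mu$, (N3) holds if each $v_t$ gets the parent $0$. The purpose of (B) and (C) is that an integer step at any source raises all of $v_0,\dots,v_{k'}$ by the same amount, so that $N'$ can be used anew for every $\z$.

Fix $\w$ and $\z$, and let $Z=z_1+\dots+z_{k'}$. The numbers $s_v$ refer to the new network; they are unchanged at the inner nodes of $N'$, and $\sum_{v\in N'}s_v=O(\mu)$. Define $\w'\in[1,W]^{k'}$ by $w_j'=w_j-z_j+s_{v_j}$, and suppose that $(\w',\g')$ selects $\q^*$ in $N'$, where $\|\g'\|_\infty\le\delta'$. We set
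\[
\gamma_j=g_j'+\lambda Z-s_{v_j}\quad(j\le k'),\qquad\gamma_j=0\quad(j>k').
\]
Then $\gamma_j=O(\mu)$ and $\|\g\|_\infty\le B$. We will show that $(\w,\g)$ selects the vector with coordinates
\begin{equation}\label{eq:selected}
z_j+\lambda Z+q_j^*\quad(j\le k'),\qquad z_j+\sigma\quad(j>k').
\end{equation}
We will also see that $q_j^*=O(\delta')$. So the vector determines $\z$ by rounding, and then $\q^*$. The number of selected vectors is thus multiplied by at least $K^k$, which completes the induction.

For a state $(\q',\f')$ of $N'$, let $I_j'$ be the flow leaving $v_j$. Expanding (\ref{eq:pi}) gives the identity
\begin{equation}\label{eq:identity}
\sum_{j\le k'}\pi_j(\lambda Z+q'_{v_j},I_j')+\sum_{j>k'}\pi_j(\sigma,0)+\sum_{v\in N'}s_v(\lambda Z+q_v')=\Phi+\Pi'(\q',\f'),
\end{equation}
where $\Pi'$ is the payoff of $N'$ for $(\w',\g')$ and
\[
\Phi=\lambda Z\Big(\sum_{j\le k'}(w_j-z_j)+\sum_{v\in N'}s_v\Big)+\sigma\sum_{j>k'}(w_j-z_j)\ge0 .
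\]

\paragraph{Lifting a maximizer of $N'$.}
Let $(\q',\f')$ be a maximizer of $\Pi'$ with regular potentials. Its potentials are at most $\delta'$, its payoff is non-negative, and the coefficient $w_j'-I_j'$ of $q'_{v_j}$ is at least $1/2$. Hence $q_j^*=q'_{v_j}=O(\delta')$. Give each $v\in N'$ the potential $\lambda Z+q_v'$, and give the sources the potentials (\ref{eq:selected}). Keep the flow $\f'$ in $N'$. Fill the arcs with $i<z_j$ in all ladders leaving source $j$, and the arcs with $i<Z$ in all ladders (C). Finally, send $I_j'$ along the arc with index $z_j$ from $j$ to $v_j$, and $\sum_jI_j'$ along the arc with index $Z$ from $v_0$ to $0$.

These last flows are at most $\delta'<\mu$, and on their arcs the potential difference equals the threshold. The threshold conditions on the other new arcs hold because $q'_{v_j}=O(\delta')$, $q'_{v_j}\le\bar q'$ and $\lambda Z+\delta'\le\sigma$. Every $v_t$ receives $\mu Z$ on full arcs of (B) and passes on $\mu Z$ on full arcs of (C). So we have a state, with $\eta_j=I_j'$ for $j\le k'$ and $\eta_j=0$ for $j>k'$. By (\ref{eq:identity}),
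\begin{equation}\label{eq:lift}
\max\tilde\Pi\ \ge\ \Phi+\max\Pi'\ \ge\ \Phi\ \ge\ 0 .
\end{equation}
The lifted potentials are regular. To see this, lift a flow of $N'$ whose free arcs connect $N'$. Then all $I_j'$ are positive, so the sources $j\le k'$ and the sink are attached to $N'$ by free arcs. For $j>k'$ we may fill half of the arc with index $z_j$ in (A).

It remains to prove that every maximizer $(\q,\f)$ of $\tilde\Pi$ has the value $\Phi+\max\Pi'$ and the source potentials (\ref{eq:selected}). We locate it on successively finer scales.

\paragraph{Step 1: the sources are close to $\z$.}
The ladders (A) and the cap give $\eta_j-\xi_j=I_j-q_j\ge-O(\mu)$. By (N3), all inner potentials are at most $O(\lambda)$. Together with (\ref{eq:pi}) and $\tilde\Pi\ge0$, this yields $\eta_j^2=O(\mu)$ and $|\eta_j-\xi_j|=O(\mu)$. In particular, $|\xi_j|,|\eta_j|<1/8$.

\paragraph{Step 2: the flows out of the sources.}
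Since $q_1\ge7/8$, the first arc from source $1$ to $v_t$ is full. As $\mu>\delta'$, some arc of (C) leaving $v_t$ carries flow, and so $0\le q_{v_t}\le O(\lambda)$. Therefore, in every ladder leaving source $j$, the arcs with $i<z_j$ are full and those with $i>z_j$ are empty. The arc with $i=z_j$ is empty as well, except possibly in the ladders to $0$ and to $v_j$. The total flow on these exceptional arcs is $\eta_j$, so $\eta_j\ge0$. For $j\le k'$, let $F_j\le\eta_j$ be the part that goes to $v_j$.

As $\eta_j<1/8$, the exceptional arc to $0$ is not full, and hence $\xi_j\le\sigma$. By (\ref{eq:mono}) we get $\pi_j(\xi_j,\eta_j)\le O(\lambda)-\eta_j$, and $\tilde\Pi\ge0$ implies $\eta_j=O(\lambda)<\mu$. So the exceptional arc to $v_j$ is not full either, and $\xi_j\le q_{v_j}$ for $j\le k'$.

\paragraph{Step 3: the position of $N'$.}
Let $I_j'$ be the flow leaving $v_j$ inside $N'$. By conservation, the ladder (C) of $v_0$ carries $\mu Z+\sum_jI_j'$, and that of $v_j$ carries $\mu Z+F_j-I_j'$. All these amounts are below $\mu(Z+1)$. Hence
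\begin{equation}\label{eq:position}
q_{v_0}\le\lambda Z\qquad\text{and}\qquad q_{v_j}\le\lambda Z+\bar q'\quad(1\le j\le k').
\end{equation}
With (N3) for $N'$, this gives $q_v\le\lambda Z+\delta'$ for all $v\in N'$. By Step 2 and (\ref{eq:mono}), $\pi_j(\xi_j,\eta_j)$ is at most $(w_j-z_j)q_{v_j}$ for $j\le k'$, and at most $(w_j-z_j)\sigma$ for $j>k'$. So $\tilde\Pi\ge\Phi$ implies
\[
\sum_{j\le k'}(w_j-z_j)(\lambda Z-q_{v_j})+\sum_{v\in N'}s_v(\lambda Z-q_v)\le0 .
\]
The negative terms on the left add up to at least $-O(\delta')$. Thus $q_{v_j}\ge\lambda Z-O(\delta')>\lambda(Z-1)+\bar q'$ for $1\le j\le k'$. The first $Z$ arcs in the ladder (C) of $v_j$ are therefore full, which gives $\eta_j\ge F_j\ge I_j'$.

\paragraph{Step 4: restriction to $N'$.}
Let $q_v'=q_v-q_{v_0}$ for $v\in N'$, and let $\f'$ be the restriction of $\f$. This is a state of $N'$ provided that $q'_{v_j}\le\bar q'$ for all $j$. If $q_{v_0}=\lambda Z$, this follows from (\ref{eq:position}). If $q_{v_0}<\lambda Z$, the ladder (C) of $v_0$ carries at most $\mu Z$. Then all $I_j'$ vanish, and $q'_{v_j}\le\bar q'$ follows from (N2) for $N'$.

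We have now shown that $\xi_j\le\lambda Z+q'_{v_j}$ and $\eta_j\ge I_j'$ for $j\le k'$, that $\xi_j\le\sigma$ and $\eta_j\ge0$ for $j>k'$, and that $q_v\le\lambda Z+q_v'$ for $v\in N'$. By (\ref{eq:mono}) and (\ref{eq:identity}),
\[
\tilde\Pi(\q,\f)\le\Phi+\Pi'(\q',\f')\le\Phi+\max\Pi' .
\]
By (\ref{eq:lift}), both inequalities are equalities. The second shows that $(\q',\f')$ maximizes $\Pi'$, so $q'_{v_j}=q_j^*$. The first shows, by the strict monotonicity in (\ref{eq:mono}), that the source potentials are those in (\ref{eq:selected}). Moreover, the lifted state is a maximizer with regular potentials. Hence $(\w,\g)$ selects (\ref{eq:selected}). \qed

\begin{thebibliography}{9}
\bibitem[Baldwin et~al.(2026)]{bkl}
E.~Baldwin, P.~Klemperer and E.~Lock. Solving the Arctic Product-Mix Auction. arXiv:2609.36346, 2026.

\bibitem[Dang et~al.(2020)]{dqy}
C.~Dang, Q.~Qi and Y.~Ye. Computations and complexities of Tarski's fixed points and supermodular games. arXiv:2005.09836, 2020.

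\bibitem[Disser and Skutella(2013)]{ds}
Y.~Disser and M.~Skutella. The simplex algorithm is NP-mighty. arXiv:1311.5935, 2013.

\bibitem[Fichtl(2022)]{fichtl}
M.~Fichtl. Computing candidate prices in budget-constrained Product-Mix auctions. arXiv:2208.02633, 2022.

\bibitem[Finster et~al.(2025)]{fgl}
S.~Finster, P.~W. Goldberg and E.~Lock. Competitive and revenue-optimal pricing with budgets. arXiv:2310.03692, version of April 2025.

\bibitem[Garg et~al.(2026a)]{glv}
J.~Garg, E.~Lock and V.~V. Vazirani. Efficiently restructuring sovereign debt via Arctic auctions with convex costs. arXiv:2606.09631, 2026.

\bibitem[Garg et~al.(2026b)]{gtv}
J.~Garg, S.~Taherijam and V.~V. Vazirani. A strongly polynomial algorithm for Arctic auctions. arXiv:2604.24756, 2026.

\bibitem[Klemperer(2018)]{klemperer}
P.~Klemperer. Product-Mix auctions. Nuffield College Working Paper 2018-W07, 2018.

\bibitem[Zadeh(1973)]{zadeh}
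N.~Zadeh. A bad network problem for the simplex method and other minimum cost flow algorithms. \emph{Mathematical Programming}, 5:255--266, 1973.
\end{thebibliography}

\end{document}
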